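# The Simulation Cost of Likelihood-Free POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Xu bound the Monte Carlo error of their depth-$d$ POMDP planner MCTQ by order $\sqrt{M^d/N}$ for $N$ simulations and $M$ observations, and by order $N^{-1/(dD+2)}$ for Lipschitz observation densities in dimension $D$. We determine, up to logarithmic factors, how far these rates can be improved by planners that sample from the model without evaluating likelihoods. Under their bounded-density assumption, the answer depends on whether a simulated state may be reused. Planners that run rollouts from the root, as MCTQ and POMCP do, need $\min\{M/\epsilon^4,\,M^d/\epsilon^2\}$ simulator calls to choose an $\epsilon$-optimal action, and this many suffice. For planners that may branch from simulated states, the cost is $M/\epsilon^2$ at every fixed depth. For $\alpha$-Hölder densities the gap closes: both costs are $\epsilon^{-2-D/\alpha}$, with no depth in the exponent. Finally, both of Tan and Xu's rates are tight for MCTQ itself. In the discounted problem with continuous observations its cost is superpolynomial in $1/\epsilon$, although a polynomial suffices.

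## 1 Introduction

Monte Carlo tree search is attractive for partially observable Markov decision processes (POMDPs) because it needs only a simulator. A planner such as POMCP [2] draws a state from the current belief, simulates a trajectory, and pools the trajectories that share an observation history. The number of histories is exponential in the search depth, and continuous observations must be binned before anything can be pooled.

Tan and Xu [1] quantify this cost for MCTQ, which searches to depth $d$ and evaluates leaves by QMDP. With $M$ observations, the Monte Carlo term of their regret bound contains the factor $M^{d/2}/\sqrt N$. With Lipschitz densities on a $D$-dimensional cube, their best bin width gives $N^{-1/(dD+2)}$ [1, Proposition 3 and Remark 4]. Both rates treat the observation history as an unstructured variable.

However, they also assume that observation densities are bounded, mainly in order to control their particle filter. They impose smoothness on each emission density separately. These assumptions restrict how the return can depend on the history, even when the latent space is arbitrarily large. We therefore ask:

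> *Under these assumptions, how many simulations does one depth-$d$ decision require?*

### 1.1 Our Contributions

1. **The minimax rate for rollouts.** The best error of a planner that simulates trajectories from the root is $\min\{(M/N)^{1/4},(M^d/N)^{1/2}\}$, up to a factor $\log M$. The rate of [1] is optimal in this class when $N\ge M^{2d-1}$, and can be improved below that threshold. The lower bound allows arbitrary adaptive action selection.

2. **A polynomial separation from branching.** If the same simulator may be called repeatedly from a simulated state, the minimax rate becomes $\sqrt{M/N}$, up to logarithms. This saves a factor of up to $M^{d-1}$ in calls.

3. **A depth-free exponent for continuous observations.** For $\alpha$-Hölder emissions the minimax rate is $N^{-\alpha/(2\alpha+D)}$, up to logarithms. Rollouts attain it.

4. **Lower bounds for MCTQ.** A sharper analysis cannot improve either rate of [1] for MCTQ. No choice of depth and uniform grid gives it polynomial cost in the discounted problem with continuous observations.

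Section 2 defines simulator access, Section 3 presents the planners, and Section 4 states the results. Appendix A credits the tools we use. Appendix B contains the proofs, which use no result of [1].

## 2 Problem Formulation

**POMDP model.** The model has transition kernel $P$, finite action set $\mathcal A$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and root belief $b$. Put $V=1/(1-\gamma)$. The observation space $\mathcal O$ is $[M]$ or $[0,1]^D$, with uniform probability measure $\mu$. State $s$ emits an observation with density $Z(\cdot\mid s)\le G$ with respect to $\mu$, where $G\ge2$ is known. Norms and inner products on $\mathcal O^k$ refer to $\mu^{\otimes k}$. As in the Bayes update of [1], beliefs condition on actions and observations.

**Planning target.** Let $Q^S$ be the optimal action-value function of the fully observed MDP. For $d\ge1$ define the return

$$
Y=\sum_{k=0}^{d-1}\gamma^k r(S_k,a_k)+\gamma^dQ^S(S_d,a_d)\in[0,V],\qquad S_0\sim b. \tag{1}
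$$

A *plan* chooses each $a_k$ as a function of $o_1,\dots,o_k$. Let $Q_d(a)$ be the largest value of $\mathbb EY$ over plans with $a_0=a$. By dynamic programming, this is the target $Q_{\theta,d}(b,a)$ of [1]. Let $Q^\star(a)$ be the optimal infinite-horizon action value at $b$. The two objectives share their first $d$ rewards, so $|Q_d-Q^\star|\le\gamma^dV$.

**Simulator access.** A planner holds states through opaque handles. From a handle to $s$ it can read $r(s,\cdot)$ and $Q^S(s,\cdot)$. It may make at most $N$ calls, each of one of two types:

- draw a state from $b$ and receive a fresh handle;
- submit a handle to $s$ and an action $a$, and receive a fresh handle to $s'\sim P(\cdot\mid s,a)$ together with $o\sim Z(\cdot\mid s')$.

A *rollout planner* submits each handle at most once. A *branching planner* has no such restriction. Both may be randomized and adaptive. MCTQ and the search phase of POMCP are rollout planners.

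**Error criteria.** A planner returns estimates $\widehat Q$ and a maximizing action $\hat a$. We use

$$
\epsilon_{\rm mc}=\max_a|\widehat Q(a)-Q_d(a)|,\qquad \ell=\max_aQ_d(a)-Q_d(\hat a)\le2\epsilon_{\rm mc}.
$$

Define $\ell^\star$ like $\ell$, with $Q^\star$ in place of $Q_d$. Our upper bounds control $\epsilon_{\rm mc}$. Our lower bounds hold already for the decision loss.

## 3 The Planning Algorithms

For an action sequence $\mathbf a=(a_0,\dots,a_d)$, run the state chain open loop and set

$$
F_{\mathbf a}(o_1,\dots,o_d)=\mathbb E\Big[Y\prod_{k=1}^dZ(o_k\mid S_k)\Big]. \tag{2}
$$

Lemma 1 shows that $Q_d=\mathcal BF$, where

$$
\mathcal BF(a_0)=\int\mu(\mathrm do_1)\max_{a_1}\int\mu(\mathrm do_2)\max_{a_2}\cdots\int\mu(\mathrm do_d)\max_{a_d}F_{\mathbf a}(\mathbf o). \tag{3}
$$

Our two rollout planners run $n=\lfloor N/((d+1)|\mathcal A|^{d+1})\rfloor$ rollouts for each $\mathbf a$. From the resulting pairs $(Y_i,\mathbf O_i)$ they estimate $F_{\mathbf a}$, and they return $\mathcal B\widehat F$. All planners clip their output to $[0,V]$, and return zero if the budget is too small to run them.

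**Projected rollouts** ($\mathcal O=[M]$). Form the histogram $\widetilde F(\mathbf o)=\frac{M^d}{n}\sum_iY_i\mathbf 1\{\mathbf O_i=\mathbf o\}$. Let $\widehat F_{\mathbf a}$ be its $L_2$ projection onto the polytope

$$
\mathcal K=VG^d\operatorname{conv}\{\mathbf 1_{B_1\times\cdots\times B_d}:B_1,\dots,B_d\subseteq[M]\}.
$$

**Sparse-grid rollouts** ($\mathcal O=[0,1]^D$, smoothness $\alpha$). Let $\Pi_j$ project $L_2(\mu)$ orthogonally onto the functions that are polynomials of degree less than $\lceil\alpha\rceil$ on each dyadic cube of side $2^{-j}$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$, with $\Pi_{-1}=0$. For $\mathbf j\in\mathbb Z_{\ge0}^d$, write $\Delta_{\mathbf j}=\bigotimes_k\Delta_{j_k}$ and $|\mathbf j|=\sum_kj_k$.

Keep the blocks with $2^{(2\alpha+D)|\mathbf j|}\le n$. For each element $e$ of an orthonormal basis of their ranges, estimate the coefficient of $F_{\mathbf a}$ by $\frac1n\sum_iY_ie(\mathbf O_i)$. Set all other coefficients to zero.

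**Multilevel branching** ($\mathcal O=[M]$). A *probe* of a chosen pair $(\mathbf a,\mathbf o)$ starts from $S_0\sim b$. At step $k$ it makes $M$ calls from $(S_{k-1},a_{k-1})$ and counts the number $K_k$ that return $o_k$. If $K_k=0$, it outputs zero. Otherwise it continues from a uniformly chosen matching state $S_k$. After $d$ steps it outputs $Y\prod_kK_k$.

For histories $h=(a_0,o_1,\dots,o_k,a_k)$ and levels $l\ge0$, define estimators $X_l^k(h)$ backwards in $k$. Let $X_l^d(h)$ be the mean of $2^l$ independent probes. Given the estimators at depth $k$ and a history $h$ of depth $k-1$, put $U_j(o)=\max_aX_j^k(h,o,a)$ and $U_{-1}=0$. Then set

$$
X_l^{k-1}(h)=\sum_{j=0}^l\Big(\text{mean of $2^{l-j}$ copies of }U_j(O)-U_{j-1}(O)\Big),\qquad O\sim\mu. \tag{4}
$$

All copies are independent, and the two terms within a copy share $O$. The planner returns $X_l^0(a)$ for each $a$, with $l$ chosen to fit the budget.

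## 4 Error Analysis and Minimax Guarantees

### 4.1 Assumptions and main results

**Assumption F (finite observations).** $\mathcal O=[M]$ with $M\ge2$, and $Z\le G$.

**Assumption S (smooth observations).** $\mathcal O=[0,1]^D$, and every $Z(\cdot\mid s)$ has $\alpha$-Hölder norm at most $G$, where $\alpha>0$. That is, its derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $G$, and those of top order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $G$.

On a finite alphabet, Assumption 1 of [1] implies Assumption F with $G=\max\{2,g_{\max}/g_{\min}\}$. Our upper bounds need no mixing.

For the lower bounds, fix any $\varepsilon_{\rm mix}\in(0,1)$ and put $\beta=1-\varepsilon_{\rm mix}$. Call a POMDP *admissible* if it has finitely many states, two actions, a point-mass root belief and $\frac12\le Z\le\frac32$, and if $P(\cdot\mid s,a)\ge\varepsilon_{\rm mix}\nu$ for a common probability measure $\nu$. Admissible POMDPs satisfy both parts of Assumption 1 of [1].

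Constants $c,C>0$ depend only on $\gamma,|\mathcal A|,G,\alpha,D,\varepsilon_{\rm mix}$. Constants $c_d,C_d$ may also depend on $d$.

**Theorem 1 (finite observations).** *Under Assumption F, let*

$$
\Psi_{\rm roll}=\min\Big\{1,\Big(\frac MN\Big)^{1/4},\Big(\frac{M^d}N\Big)^{1/2}\Big\},\qquad
\Psi_{\rm br}=\min\Big\{1,\Big(\frac MN\Big)^{1/2}\Big\}.
$$

*(a) Projected rollouts satisfy $\mathbb E\epsilon_{\rm mc}\le C^d\Psi_{\rm roll}$. Every rollout planner has $\mathbb E\ell\ge c_d\Psi_{\rm roll}/\log M$ on some admissible POMDP.*

*(b) Multilevel branching satisfies $\mathbb E\epsilon_{\rm mc}\le C_d\Psi_{\rm br}\log^d(2N)$. Every branching planner has $\mathbb E\ell\ge c\,\Psi_{\rm br}/\log M$ on some admissible POMDP.*

**Theorem 2 (smooth observations).** *Under Assumption S, let $\rho=\alpha/(2\alpha+D)$. Sparse-grid rollouts satisfy*

$$
\mathbb E\epsilon_{\rm mc}\le\min\big\{C_dN^{-\rho}\log^{(d-1)/2}(2N),\ C^dN^{-\rho/2}\big\}.
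$$

*Every planner, even with branching, has $\mathbb E\ell\ge cN^{-\rho}/\log(2N)$ on some admissible POMDP satisfying Assumption S.*

In these lower bounds $Q_d=Q^\star$, so none of the loss comes from the QMDP approximation.

**Reading the bounds.** The table gives the number of calls needed for loss $\epsilon$ at fixed depth, up to logarithms. The finite column assumes $\epsilon\le c_d/\log M$. The first row is Theorem 3 below.

| Planner | $M$ observations | Hölder observations |
|---|---|---|
| MCTQ (lower bound) | $M^d/\epsilon^2$ | $\epsilon^{-2-dD/\alpha}$ |
| Best rollout planner | $\min\{M/\epsilon^4,\ M^d/\epsilon^2\}$ | $\epsilon^{-2-D/\alpha}$ |
| Best branching planner | $M/\epsilon^2$ | $\epsilon^{-2-D/\alpha}$ |

At fixed accuracy, $O(M)$ rollouts suffice. For $d\ge2$ they visit a vanishing fraction of the $M^d$ histories. At accuracy $M^{-(d-1)/2}$, rollouts cost $M^{2d-1}$ calls and branching costs $M^d$. Our rollout planners are nonadaptive, so at fixed $d$ and $|\mathcal A|$, selection rules such as UCT can gain only logarithms over them in the worst case.

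**Technical challenges.** A natural lower bound would hide an independent sign in each history. Bounded emissions rule this out at constant amplitude, because (2) is a mixture of bounded product functions.

We show instead that, for $1\le y\lesssim M^{d-1}$, admissible POMDPs can realize about $My$ free coefficients of amplitude $\epsilon\asymp y^{-1/2}$. A hidden parity prevents shorter histories and the oracle $Q^S$ from revealing anything about them. Rollouts spread their samples over all the coefficients, and so need about $My/\epsilon^2\asymp M/\epsilon^4$ calls. A branching planner can concentrate its effort on a few histories of its choice.

**Remark 1 (the density bound is needed).** Without a bound on $Z$ that is independent of $M$, every rollout planner has worst-case loss at least $c_d\min\{1,\sqrt{M^d/N}\}/\log M$. The proof is at the end of Appendix B.4.

**Remark 2 (likelihood access).** If $Z$ can be evaluated, averaging the integrand of (2) over $n$ rollouts has root mean square $L_2$ error at most $VG^{d/2}/\sqrt n$. Lemma 1 then gives error $C^d/\sqrt N$ on any observation space. The filter in [1] evaluates $Z$, but its planner does not. Our lower bounds measure the cost of planning without it.

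### 4.2 Understanding the cost of MCTQ

MCTQ runs $N$ simulations for each root action, with uniformly random later actions. It groups them by their actions and binned observations. A leaf receives the maximum over $a$ of its pooled average of $Q^S(\cdot,a)$. An internal node receives the maximum, over the actions tried there, of the average reward plus discounted child value.

We allow any fixed partition into $M$ bins of equal measure, which includes the grids of [1]. Under Assumption F, the bins are the observations themselves.

**Theorem 3 (lower bounds for MCTQ).** *For all $d,N\ge1$, each of the following holds on some admissible POMDP satisfying the stated assumption.*

*(a) Under F or S, $\mathbb E\ell\ge c_d\min\{1,\sqrt{M^d/N}\}$.*

*(b) Under S, $\mathbb E\ell=\mathbb E\ell^\star\ge cM^{-\alpha/D}$.*

*(c) Under F or S, if $M\ge2$, then $\mathbb E\ell^\star\ge\frac1{16}(\gamma\beta)^{1+2\log N/\log M}$.*

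Parts (a) and (b) give worst-case loss at least $c_dN^{-\alpha/(2\alpha+dD)}$ for every $M$. At $\alpha=1$, this is the rate stated in [1]. Part (c) shows that tuning the depth does not remove the difficulty.

**Corollary 1 (discounted planning).** *Consider guaranteeing $\mathbb E\ell^\star\le\epsilon$, for sufficiently small $\epsilon$.*

*(a) Under F, a rollout planner achieves this with $M\epsilon^{-C}$ calls. MCTQ needs at least $M^{c\log(1/\epsilon)}$ calls, whatever its depth.*

*(b) Under S, a rollout planner achieves this with $\epsilon^{-C}$ calls. MCTQ needs at least $\exp(c\log^2(1/\epsilon))$ calls, whatever its depth and its equal-measure bins.*

## 5 Discussion

Under bounded observation densities, the factor $M^d$ in tree search has two sources. At moderate accuracy it comes from estimating each history separately, and a better estimator removes it. At high accuracy it comes from never reusing a simulated state, and only branching removes it. For smooth emissions, changing the estimator is enough.

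**Limitations.** The results concern one planning call. They are not cumulative regret bounds, and they do not address the other terms in the bound of [1]. The upper and lower bounds differ by logarithms and by constants that depend on depth, and we do not identify the best exponent in Corollary 1. We count simulator calls only. In particular, $\mathcal K$ has exponentially many vertices, and we do not give a polynomial-time projection onto it.

## Appendix A Further Related Work

**Planning with simulators.** The trajectory trees of Kearns, Mansour and Ng [3] have a sample bound proportional to the complexity of the policy class. For all depth-$d$ plans, that complexity is of order $M^d$. Lim et al. [4, 5] avoid dependence on the observation space by evaluating likelihoods. Kong and Indelman [6] give a finite-time analysis of tree search with continuous observations. The value of revisiting simulated states is studied for MDPs with function approximation in [7]. We are not aware of earlier matching bounds for either class of likelihood-free planners at depth greater than one.

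**Estimating mixtures of products.** Projection onto a convex hull of rank-one tensors, and the resulting exponent $1/4$, come from max-norm matrix and tensor completion [8, 9]. Those papers also prove lower bounds for recovering the whole array. Our lower bound concerns a single binary decision, and the array must be generated by a POMDP. Sparse grids and their statistical analysis are classical [10, 11]. Dimension-free exponents for finite mixtures of smooth product densities appear in [12, 13]. The point used here is that (2) has the required structure for any latent dynamics.

**Monte Carlo and lower-bound tools.** The probe matches simulated observations to a target, as in likelihood-free filtering [14]. Recursion (4) is multilevel Monte Carlo [15], applied recursively as in work on nested expectations [16]. Lemma 3 uses the moment-matching method of [17, 18], and the depth-one problem is closely related to $L_1$-distance estimation [19]. Lemma 4 is the duality argument behind Littlewood's mixed-norm inequality.

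## Appendix B Detailed Error Analysis and Proofs

### B.1 The Backup Identity

**Lemma 1.** *We have $Q_d=\mathcal BF$. For every bounded family $\widehat F$,*

$$
\max_a|\mathcal B\widehat F(a)-\mathcal BF(a)|\le\sum_{\mathbf a}\|\widehat F_{\mathbf a}-F_{\mathbf a}\|_2.
$$

*Proof.* Let $\mathbf a(\mathbf o)$ be the actions that a plan takes along $\mathbf o$. Write the joint law of states and observations as a product of kernels, and integrate out the states. This gives $\mathbb EY=\int F_{\mathbf a(\mathbf o)}(\mathbf o)\,\mathrm d\mu^{\otimes d}$. Maximizing over $a_d(\cdot)$, then over $a_{d-1}(\cdot)$, and so on, gives (3).

Repeated use of $|\max f-\max f'|\le\max|f-f'|$ bounds the difference of the backups by $\int\max_{\mathbf a}|\widehat F_{\mathbf a}-F_{\mathbf a}|$. This is at most the stated sum. ∎

### B.2 Upper Bounds

For the rollout planners, fix $\mathbf a$ and write $F=F_{\mathbf a}$. For every bounded $e$ we have $\mathbb E[Ye(\mathbf O)]=\langle F,e\rangle$, and $\mathbf O$ has density at most $G^d$.

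If $n=0$, then $N\le C^d$, and the claimed bounds follow from $\epsilon_{\rm mc}\le V$. Otherwise $n\ge N/C^d$. By Lemma 1, it then suffices to bound $\mathbb E\|\widehat F-F\|_2$.

**Proof of the upper bound in Theorem 1(a).** Each $Z(\cdot\mid s)/G$ lies in $[0,1]^M$, so it is a convex combination of indicators. Since $Y\in[0,V]$ and $0\in\mathcal K$, (2) gives $F\in\mathcal K$. The projection therefore satisfies

$$
\|\widehat F-F\|_2^2\le\langle\widetilde F-F,\widehat F-F\rangle. \tag{5}
$$

By Cauchy–Schwarz and the unbiasedness of $\widetilde F$,

$$
\mathbb E\|\widehat F-F\|_2^2\le\mathbb E\|\widetilde F-F\|_2^2\le V^2M^d/n.
$$

The right side of (5) is also at most $2VG^d\max_B|\langle\widetilde F-F,\mathbf 1_B\rangle|$, where $B$ ranges over at most $2^{dM}$ product sets. Each inner product is a centered mean of $n$ independent variables in $[0,V]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

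$$
\mathbb E\|\widehat F-F\|_2^2\le2VG^d\cdot V\sqrt{\frac{(dM+1)\log2}{2n}}\le2V^2G^d\sqrt{\frac{dM}n}.
$$

Take square roots of the two bounds, and use $\epsilon_{\rm mc}\le V$ for the remaining case of the minimum. ∎

**Proof of the upper bound in Theorem 2.** Taylor's theorem gives $\|\Delta_jZ(\cdot\mid s)\|_2\le C2^{-\alpha j}$, and $\Delta_j$ has rank at most $C2^{Dj}$. Apply $\Delta_{\mathbf j}$ inside the expectation in (2). It acts on each factor separately, so

$$
\|\Delta_{\mathbf j}F\|_2\le VC^d2^{-\alpha|\mathbf j|},\qquad \operatorname{rank}\Delta_{\mathbf j}\le C^d2^{D|\mathbf j|}.
$$

Each estimated coefficient is unbiased and has variance at most $V^2G^d/n$. The blocks are orthogonal and span $L_2$. By the rule for keeping blocks,

$$
\mathbb E\|\widehat F-F\|_2^2\le C^d\sum_{\mathbf j}\min\{2^{D|\mathbf j|}/n,\ 2^{-2\alpha|\mathbf j|}\}.
$$

At most $(l+1)^{d-1}$ indices have $|\mathbf j|=l$. The minimum is at most $n^{-2\rho}$, and it decays geometrically on both sides of $l=\log_2n/(2\alpha+D)$. The sum is thus at most $C_dn^{-2\rho}\log^{d-1}(2n)$, which gives the first bound.

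For the second, bound the minimum by the geometric mean with weights $\rho$ and $1-\rho$. This mean equals $n^{-\rho}2^{-\alpha|\mathbf j|}$, so the sum is at most $n^{-\rho}(1-2^{-\alpha})^{-d}$. ∎

**Proof of the upper bound in Theorem 1(b).** State $s'$ emits $o$ with probability $Z(o\mid s')/M$. Given the past of a probe, every bounded $f$ therefore satisfies

$$
\mathbb E[K_kf(S_k)\mid\text{past}]=\int f(s')Z(o_k\mid s')P(\mathrm ds'\mid S_{k-1},a_{k-1}).
$$

Also, $K_k$ is conditionally binomial with mean at most $G$. A probe thus has mean $F_{\mathbf a}(\mathbf o)$ and second moment at most $V^2(G+G^2)^d$. It costs at most $1+dM$ calls.

Put $F^d=F$ and $F^{k-1}(h)=\int\max_aF^k(h,o,a)\,\mu(\mathrm do)$. Then $F^0=Q_d$ and $0\le F^k\le VG^d$. We claim that, uniformly in $h$,

$$
\mathbb E\big(X_l^k(h)-F^k(h)\big)^2\le C_d(l+1)^{d-k}2^{-l},\qquad
\operatorname{cost}(X_l^k)\le C_dM(l+1)^{d-k}2^l. \tag{6}
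$$

The probe bounds give (6) for $k=d$. Suppose it holds for $k$, and let $U(o)=\max_aF^k(h,o,a)$. Summing squared errors over actions gives

$$
\mathbb E(U_j(O)-U(O))^2\le C_d(j+1)^{d-k}2^{-j}.
$$

The second moment of $U_j(O)-U_{j-1}(O)$ obeys the same bound with a larger constant. For $j=0$ this uses $U\le VG^d$.

The mean of (4) telescopes to $\mathbb EU_l(O)$, so its squared bias is at most $C_d(l+1)^{d-k}2^{-l}$. Each of its $l+1$ summands has variance at most $C_d(l+1)^{d-k}2^{-l}$ and cost at most $C_dM(l+1)^{d-k}2^l$. This proves (6) for $k-1$.

Take the largest $l$ with $|\mathcal A|C_dM(l+1)^d2^l\le N$. Then $l\le\log_2N$, and maximality shows that each root estimate has mean squared error at most $C_d(M/N)\log^{2d}(2N)$. If there is no such $l$, then $N\le C_dM$, and $\epsilon_{\rm mc}\le V$ suffices. ∎

### B.3 From Planning to Testing

Fix $k\ge1$ and $x\in[0,1]$, and put $w=(\gamma\beta)^k$. Let $z=(z_1,\dots,z_k)$ be a random tuple, with finitely many possible values, of mean-zero functions $\mathcal O\to[-\frac12,\frac12]$. Let $\tau$ be uniform on $\{\pm1\}^k$ and independent of $z$. Write

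$$
\sigma=\prod_i\tau_i,\qquad g=\mathbb E[z_1\otimes\cdots\otimes z_k].
$$

Define a POMDP $\mathcal M(z,x)$ with actions $\pm1$ as follows.

- **States.** There is a root $s_0$, an absorbing state $\dagger$, and states $(i,z,\tau)$ for $1\le i\le k$. The root belief is $\delta_{s_0}$.
- **Transitions.** Every transition is *killed* with probability $\varepsilon_{\rm mix}$, in which case it leads to $\dagger$. Otherwise, action $-1$ at the root leads to $\dagger$, and action $+1$ leads to $(1,z,\tau)$ with a fresh draw of $(z,\tau)$. Under either action, $(i,z,\tau)$ leads to $(i+1,z,\tau)$ for $i<k$, and $(k,z,\tau)$ leads to $\dagger$.
- **Observations.** The emission density is $1+\tau_iz_i$ at $(i,z,\tau)$, and $1$ elsewhere.
- **Rewards.** We set $r(s_0,-1)=(1+wx)/2$ and $r((k,z,\tau),a)=(1+a\sigma)/2$. All other rewards are $1/2$.

This POMDP is admissible, with $\nu=\delta_\dagger$. The agent either accepts a known bonus, or takes $k$ observations and guesses $\sigma$.

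**Lemma 2.** *In $\mathcal M(z,x)$,*

$$
Q^\star(+1)-Q^\star(-1)=\tfrac w2(\|g\|_1-x),
$$

*and $Q_d=Q^\star$ for all $d\ge k$. A rollout planner with budget $N$ can be simulated, without knowing the law of $z$, from $N$ independent samples of $(\sigma,\mathbf o)\in\{\pm1\}\times\mathcal O^k$ with density*

$$
\tfrac12\big(1+\sigma g(\mathbf o)\big). \tag{7}
$$

*If $k=1$, the same holds for branching planners.*

*Proof.* Averaging over $\tau$ and $z$ gives

$$
\mathbb E\prod_i(1+\tau_iz_i(o_i))=1,\qquad \mathbb E\Big[\sigma\prod_i(1+\tau_iz_i(o_i))\Big]=g(\mathbf o).
$$

So (7) is the law of $(\sigma,\mathbf o)$ on a trajectory that is not killed.

Subtract $1/2$ from all rewards. Root action $-1$ then earns $wx/2$. After root action $+1$, only the guess at depth $k$ matters, and it is reached with probability $\beta^k$. The best guess is $\operatorname{sign}g(\mathbf o)$, which earns $w\|g\|_1/2$. At every state reachable at depth $k$ or more, $Q^S$ equals the immediate reward. Hence $Q_d=Q^\star$ for $d\ge k$.

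For $i<k$, the values of $r$ and $Q^S$ at $(i,z,\tau)$ depend only on $i$. At depth $k$ they depend only on $\sigma$ and the action. At $s_0$ and $\dagger$ they do not depend on the law of $z$.

To simulate the planner, assign one sample from (7) to each call of action $+1$ at the root. Reveal its coordinates as that trajectory is extended, with independent killing coins and uniform observations at $\dagger$. Each handle is submitted at most once, so no second emission at the same position is requested. If $k=1$, every call from a non-root state leads to $\dagger$, so repeated submissions can also be simulated. ∎

We use the following result of Cai and Low [18, Lemma 1], combined with Bernstein's theorem on polynomial approximation of $|t|$. For every even $q\ge2$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $q$ and with

$$
\delta:=\int|t|\,\mathrm d\pi_1-\int|t|\,\mathrm d\pi_0\ge c_\ast/q, \tag{8}
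$$

where $c_\ast>0$ is universal.

**Lemma 3.** *Let $\varphi_1,\dots,\varphi_J$ be functions on $\mathcal O^k$ with disjoint supports, $|\varphi_j|\le1$ and $\|\varphi_j\|_1=p/J$. Let $0<\eta\le\min\{1,\sqrt{J/(200N)}\}$, and put $g_\theta=\eta\sum_j\theta_j\varphi_j$ for $\theta\in[-1,1]^J$. There is an $x\in[0,1]$ such that every randomized $T\in\{\pm1\}$ computed from $N$ samples of (7) satisfies*

$$
\sup_\theta\mathbb E_\theta\big(T\,(x-\|g_\theta\|_1)\big)_+\ge\frac{c\,p\eta}{\log(2J)},
$$

*where $c>0$ is universal.*

*Proof.* First use a Poisson number of samples, with mean $2N$. This number is independent of $\theta$, and is at least $N$ with probability at least $1/2$. For any two priors on $\theta$, the total variation distance with $N$ samples is therefore at most twice the distance in the Poisson experiment.

In that experiment, the samples in different supports are independent. On the support of $\varphi_j$, the likelihood ratio of $\theta_j=t$ against $\theta_j=0$ is $L_t=\prod(1+\sigma\eta t\varphi_j(\mathbf o))$, with the product over the samples there. The Poisson product formula gives

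$$
\mathbb E_0L_tL_{t'}=e^{\lambda_jtt'},\qquad \lambda_j=2N\eta^2\|\varphi_j\|_2^2\le2N\eta^2/J\le10^{-2}.
$$

Let $q$ be the smallest even integer that is at least $\max\{2,\log_{10}J\}$, and take $\pi_0,\pi_1$ from (8). Then

$$
\mathbb E_0\Big(\int L_t\,\mathrm d(\pi_1-\pi_0)\Big)^2
=\sum_{l>q}\frac{\lambda_j^l}{l!}\Big(\int t^l\,\mathrm d(\pi_1-\pi_0)\Big)^2\le4\cdot10^{-2(q+1)}.
$$

Under the priors $\pi_0^{\otimes J}$ and $\pi_1^{\otimes J}$, each support thus contributes at most $10^{-(q+1)}$ to the total variation distance. The distance with $N$ samples is at most $2J\cdot10^{-(q+1)}\le1/5$. Hence either $T=+1$ has probability at least $2/5$ under the first prior, or $T=-1$ has probability at least $2/5$ under the second.

Now $\|g_\theta\|_1=p\eta J^{-1}\sum_j|\theta_j|$. Let $x$ be the midpoint of its two prior means. By Chebyshev's inequality, under either prior it deviates from its mean by more than $p\eta\delta/4$ with probability at most $16/(J\delta^2)$. This is at most $1/10$ once $J$ exceeds a universal constant $J_0$. Under one of the priors, the loss is then at least $p\eta\delta/4$ with probability at least $3/10$. Together with (8), this proves the claim for $J>J_0$.

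For $J\le J_0$, compare $\theta=0$ with $\theta=(1,0,\dots,0)$, and take $x=p\eta/(2J)$. The distance with $N$ samples is at most $\sqrt{e^{\lambda_1}-1}\le1/5$. A wrong answer costs at least $p\eta/(2J_0)$. ∎

Suppose that every $g_\theta$ equals $\mathbb E[z_1\otimes\cdots\otimes z_k]$ for some tuple $z$ as above, with $k\le d$. Lemmas 2 and 3, with $T=\hat a$, show that every planner covered by Lemma 2 has

$$
\mathbb E\ell\ge\frac{c\,(\gamma\beta)^kp\eta}{\log(2J)} \tag{9}
$$

on one of the resulting POMDPs.

### B.4 Lower Bounds in Theorems 1 and 2

**Lemma 4.** *Let $d\ge2$, and let $u_2,\dots,u_d$ be independent and uniform on $\{\pm1\}^m$. Let $H$ be a tensor indexed by $[m]^{d-1}$ with entries at most $(2m)^{-(d-1)/2}$ in absolute value. There is a function $f$ with $|f|\le1$ such that*

$$
\mathbb E[f(u_2,\dots,u_d)\,u_2\otimes\cdots\otimes u_d]=H.
$$

*Proof.* Khintchine's inequality [20] states that $\mathbb E|\sum_j\xi_jt_j|\ge2^{-1/2}(\sum_jt_j^2)^{1/2}$ for independent uniform signs $\xi_j$. If the $t_j$ are random and independent of the signs, Jensen's inequality gives

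$$
\mathbb E\Big|\sum_j\xi_jt_j\Big|\ge2^{-1/2}\Big(\sum_j(\mathbb E|t_j|)^2\Big)^{1/2}.
$$

By induction, every tensor $W$ satisfies $\mathbb E|W\cdot(u_2\otimes\cdots\otimes u_d)|\ge2^{-(d-1)/2}\|W\|_{\rm F}$, where the inner product and norm are Euclidean.

The left side is the support function of the compact convex set of tensors attained by functions with $|f|\le1$. That set therefore contains the Euclidean ball of radius $2^{-(d-1)/2}$. The tensor $H$ lies in this ball. ∎

For an integer $1\le m\le M/2$, choose $m$ pairs of subsets of $[M]$, all disjoint and of size $\lfloor M/(2m)\rfloor$. Let $\chi_j^m$ be the difference of the indicators of the $j$th pair. These functions have mean zero, disjoint supports, and a common $L_1$ norm in $[1/(2m),1/m]$. Put $m_1=\lfloor M/2\rfloor$.

**Proof of the lower bound in Theorem 1(b).** Take $k=1$, $J=m_1$, $\varphi_j=\chi_j^{m_1}$ and $\eta=\min\{\frac12,\sqrt{J/(200N)}\}$. Let $z_1=g_\theta$, and apply (9). This also proves the lower bound in Theorem 1(a) when $d=1$. ∎

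**Proof of the lower bound in Theorem 1(a) for $d\ge2$.** Let $m$ be the largest integer in $[1,M/2]$ with $y:=m^{d-1}\le\max\{1,\sqrt{N/M}\}$. Take $k=d$ and

$$
\varphi_{\mathbf j}=\chi_{j_1}^{m_1}\otimes\chi_{j_2}^m\otimes\cdots\otimes\chi_{j_d}^m,\qquad J=m_1y,\qquad
\eta=\min\Big\{2^{-d}(2m)^{-(d-1)/2},\ \sqrt{\frac J{200N}}\Big\}.
$$

Then $p\ge2^{-d}$ and $\log(2J)\le d\log M$.

Fix $\theta\in[-1,1]^J$. For each $j\in[m_1]$, apply Lemma 4 to the slice $H=2^d\eta\,\theta_{j,\cdot}$, and call the resulting function $f_j$. Use the same signs $u=(u_2,\dots,u_d)$ for all slices, and set

$$
z_1=\frac12\sum_{j\le m_1}f_j(u)\chi_j^{m_1},\qquad z_i=\frac12\sum_{j\le m}u_i(j)\chi_j^m\quad(2\le i\le d).
$$

These functions have mean zero and take values in $[-\frac12,\frac12]$. The coefficient of $\varphi_{\mathbf j}$ in $\mathbb E[z_1\otimes\cdots\otimes z_d]$ is

$$
2^{-d}\,\mathbb E[f_{j_1}(u)\,u_2(j_2)\cdots u_d(j_d)]=\eta\theta_{\mathbf j}.
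$$

Thus every $g_\theta$ is realized, and (9) applies.

It remains to bound $\eta\ge c_d\min\{y^{-1/2},\sqrt{My/N}\}$. If $N\le M$, then $y=1$ and $\eta\ge c_d$. If $N>M$, then $y\le\sqrt{N/M}$, so the second term attains the minimum. Maximality of $m$ gives $y\ge c_d\min\{\sqrt{N/M},M^{d-1}\}$. In both cases $\eta\ge c_d\Psi_{\rm roll}$. ∎

**Proof of the lower bound in Theorem 2.** Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^D$, with mean zero and $|\varphi|\le1$. Let $\varphi_1,\dots,\varphi_J$ be its rescaled copies, of the same height, on the $J=m^D$ grid cubes of side $1/m$. Then $p=\|\varphi\|_1$.

Put $\eta=c_0m^{-\alpha}$. For a small enough constant $c_0\le1/200$, every $1\pm g_\theta$ has Hölder norm at most $2$ and takes values in $[\frac12,\frac32]$, for all $m$. With $m=\lceil N^{1/(2\alpha+D)}\rceil$, we have $N\eta^2\le J/200$. Apply (9) with $k=1$ and $z_1=g_\theta$. ∎

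**Proof of Remark 1.** In the construction of Appendix B.3, replace $(z,\tau)$ by a draw $(\sigma,\mathbf o)$ from (7), and emit $o_i$ deterministically at step $i$. The proof of Lemma 2 then applies to every $g$ with $|g|\le1$. Use the functions $\varphi_{\mathbf j}$ above with $k=d$ and $m=m_1$. Taking $\eta=\min\{1,\sqrt{m_1^d/(200N)}\}$ in Lemma 3 gives the claim. ∎

### B.5 Proof of Theorem 3

Subtract $1/2$ from all rewards. This shifts every value, and every MCTQ estimate, by $V/2$. In $\mathcal M(z,x)$ we then have $\widehat Q(-1)=wx/2$ exactly.

**(a)** Put $\omega=\min\{1,\sqrt{M^d/N}\}$, and take $k=d$, $z=0$ and $x=\omega/8$. Action $+1$ has loss $w\omega/16$.

Let $\sigma_i$ be the hidden sign of the $i$th simulation of action $+1$, or zero if it is killed. A leaf has value equal to half the absolute average of its signs. At an internal node, the maximum over tried actions is at least their visit-weighted average. Merging leaves with the same bin sequence by the triangle inequality gives

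$$
\widehat Q(+1)\ge\frac{\gamma^d}2W,\qquad W=\frac1N\sum_{v\in[M]^d}|X_v|,
$$

where $X_v$ sums $\sigma_i$ over the simulations with bin sequence $v$.

Each $X_v$ is a sum of $N$ independent symmetric variables in $\{0,\pm1\}$. With $\lambda=N\beta^d/M^d$, we have $\mathbb EX_v^2=\lambda$ and $\mathbb EX_v^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|X_v|\ge\lambda/\sqrt{1+3\lambda}$, so $\mathbb EW\ge\beta^d\omega/2$. Minkowski's inequality and $W\le1$ give $\mathbb EW^2\le\omega^2$.

By the Paley–Zygmund inequality, $W\ge\beta^d\omega/4$ with probability at least $\beta^{2d}/16$. On this event, $\widehat Q(+1)\ge w\omega/8>\widehat Q(-1)$, so MCTQ chooses the wrong action.

**(b)** Use the bumps from the proof of Theorem 2, with $m=\lceil(2M)^{1/D}\rceil$ and $\eta=c_0m^{-\alpha}$. Then $J\ge2M$. The vectors $\theta\in[-1,1]^J$ for which $g_\theta$ integrates to zero on every bin form a nonempty polytope cut out by $M$ equations. A vertex has at least $J-M\ge J/2$ coordinates equal to $\pm1$, so it satisfies $\|g_\theta\|_1\ge p\eta/2$.

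Take $k=1$ and $x=p\eta/4$, and compare $z_1=g_\theta$ with $z_1=0$. The binned data have the same law in both models. The optimal root actions are opposite, with gaps at least $wx/2$. In one of the models the expected loss is therefore at least $wx/4\ge cM^{-\alpha/D}$.

**(c)** Take $k=1+\lfloor2\log N/\log M\rfloor$, $z=0$ and $x=1/2$. Compare this model with the variant in which $\tau$ always equals $(1,\dots,1)$. In the variant, $Q^\star(+1)=w/2$. The optimal root actions are thus opposite, and both gaps equal $w/4$.

If $k>d$, MCTQ's data have the same law in both models. If $k\le d$, couple the simulations of action $+1$ so that they share their bins, their killing times and their actions before depth $k$. When $k<d$, let them also share the product $\sigma a_k$, which is an independent uniform sign in both models.

The $N$ bin sequences of length $k$ are distinct with probability at least $1-N^2/(2M^k)\ge1/2$. On that event, each depth-$k$ node holds one simulation. Its value is zero if that simulation was killed. Otherwise it is $\sigma a_k/2$ when $k<d$, and $1/2$ when $k=d$. These values agree in the two models, so the root estimates agree.

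In both cases, the two error probabilities sum to at least $1/2$. One of the models therefore has $\mathbb E\ell^\star\ge w/16$. ∎

### B.6 Proof of Corollary 1

Choose $d=O(\log(1/\epsilon))$ with $\gamma^dV\le\epsilon/4$. Then $\ell^\star\le2\epsilon_{\rm mc}+\epsilon/2$ and $C^d=\epsilon^{-O(1)}$. The bounds $C^d(M/N)^{1/4}$ and $C^dN^{-\rho/2}$ from Theorems 1(a) and 2 give the stated budgets.

For MCTQ, Theorem 3(c) forces $\log N\ge c\log M\log(1/\epsilon)$ when $\epsilon$ is small and $M\ge2$. This proves the lower bound in (a). Under Assumption S, Theorem 3(b) also forces $\log M\ge c\log(1/\epsilon)$, which proves the lower bound in (b). ∎
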